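# Convergence and Sample Complexity of Learning Classifier Systems Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An accuracy-based Learning Classifier System (LCS) should learn optimal values from overlapping rules without being told which rules are accurate. We determine what this takes in stochastic multi-step problems with arbitrary dynamics. Consider any rule language in which complements of rules are unions of rules, and let $p$ be the probability of the least likely non-empty intersection of two rules. For discount factors $\gamma\ge4/5$, the number of sampled transitions that is necessary and sufficient for uniform accuracy $\epsilon$ is of order $1/(p(1-\gamma)^3\epsilon^2)$, up to a logarithm of the number of rules. It is attained by Value Iteration with a max-min mixing of averages over these intersections. Q-Learning with this mixing converges to the optimal values even under unending, arbitrary classifier replacement, provided that a covering set of accurate classifiers survives. We also characterise the populations for which any mixing of independently trained classifiers can succeed: for rules that specify $k$ bits, classifiers that specify $2k$ bits are necessary and sufficient. Finally, we give a replacement scheme with a bounded population that returns a complete, accurate and nearly minimal set of classifiers.

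## 1 Introduction

Drugowitsch and Barry [7] asked whether a Learning Classifier System (LCS) that weights its classifiers by accuracy, as XCS does [20], can safely be combined with reinforcement learning. They proved that Value Iteration converges for constant mixing weights, and reduced the case of inverse-error weights to a conjecture (see also [6]). Their further goals were Q-Learning and populations that change during learning. In this paper we pursue these goals through the following question. If the optimal values are constant on each of some unknown rules that together cover the problem, can a classifier system find these values from sampled transitions, and at what cost?

There are three obstacles. With constant weights, an over-general classifier spoils the predictions of accurate ones. Weights that respond to errors can destroy the contraction on which Value Iteration relies. And in a stochastic problem, a classifier cannot tell whether the spread of its targets is due to over-generality or to noise [11].

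Earlier results avoid at least one of these obstacles. Convergence is known for fixed averaging schemes [8, 16, 17], and convergence to the optimal values is known if an accurate partition is supplied [13]. Max-plus approximations [1, 10] are non-linear and stable, but they need extreme values of the expected target, which cannot be read off from noisy targets. The complexity analysis of XCS in [3] concerns single-step problems. The closest result is the tournament of Xie and Jiang [21], which needs only that the optimal value function is among a set of candidates, and compares two candidates on the common refinement of their level sets. It assumes a concentrability condition on the transitions, and it enumerates the candidates, of which a rule language has exponentially many. A recent tournament for policy evaluation [19] also enumerates candidates, and needs a coercivity condition or importance weights. We share with these works the idea of comparing in pairs, but we compare rules instead of whole value functions and place no condition on the transitions.

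We begin by defining a mixing that combines averages over the pairwise overlaps of rules. After establishing its basic properties, we show exactly which information about overlaps any system of independently trained classifiers must have (Theorem 3.3). We then prove convergence of Q-Learning under arbitrary classifier replacement (Theorem 3.5). Our main result gives matching bounds on the number of samples, where the lower bound holds for all algorithms (Theorem 3.9). We finish with a system that discovers its own rules within a bounded population (Theorem 3.11).

## 2 LCS Q-Learning with Overlap Mixing

Here we fix the class of problems, the rule languages and the algorithms.

### 2.1 The Reinforcement Learning Setting

Let $S$ and $A$ be finite sets of states and actions, and let $X=S\times A$. When the agent tries a pair $x\in X$, it receives a reward $r\in[0,1]$ and a successor $s'\in S\cup\{\perp\}$, drawn from a joint distribution that depends only on $x$. The symbol $\perp$ ends the episode. For the discount factor $\gamma\in(0,1)$ we write
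$$\beta=1-\gamma,\qquad H=1/\beta .$$

For $Q\in\mathbb R^X$ let $V_Q(s)=\max_aQ(s,a)$ and $V_Q(\perp)=0$. The *target* of a transition is $y_Q=r+\gamma V_Q(s')$, and the Dynamic Programming update is
$$(TQ)(x)=\mathbb E[y_Q\mid x].$$
All norms are maximum norms, and vectors are compared componentwise. The operator $T$ is increasing and is a contraction with modulus $\gamma$. Its fixed point is the optimal value function $Q^*\in[0,H]^X$, and we put $V^*=V_{Q^*}$.

A *sample* is a transition $(x,r,s')$ with $x$ drawn from a fixed distribution $\pi$ that is positive on $X$. Different samples are independent.

### 2.2 Rules and Overlaps

A *rule* is a non-empty set $R=S_R\times\{a_R\}$, given by its matched states and its action. A *language* $\mathcal R$ is a set of $K$ rules that covers $X$. An *overlap* is an unordered pair $C=\{R,R'\}$ of rules that intersect, where $R=R'$ is allowed. We also write $C$ for the set $R\cap R'$, and define
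$$p=\min_C\pi(C).$$

Let $\operatorname{osc}_RQ=\max_RQ-\min_RQ$. The quality of a set of rules $\mathcal B$ is measured by
$$\omega(\mathcal B)=\max_{x\in X}\ \min_{R\in\mathcal B,\ x\in R}\operatorname{osc}_RQ^*,$$
which is infinite if $\mathcal B$ does not cover $X$. Only the best rule at each $x$ counts, so adding inaccurate rules never increases $\omega$. We say that $\mathcal R$ *describes* $Q$ if the rules on which $Q$ is constant cover $X$. Thus $\mathcal R$ describes $Q^*$ exactly when $\omega(\mathcal R)=0$.

A language is *complemented* if $X\setminus R$ is a union of rules for every rule $R$. We need this property only for negative results. A complemented language describes every linear combination of $1$, $1_{S\times\{a_R\}}$ and $1_R$, because such a function is constant on $R$ and on every rule disjoint from $R$.

Our running example is the usual ternary language $\mathcal R_k$. Here $S=\{0,1\}^L$ with $L\ge2k\ge2$, and a rule specifies an action and at most $k$ bits. This language is complemented and has $K\le|A|(2L+1)^k$ rules. It describes every $Q$ for which each $Q(\cdot,a)$ is a decision tree of depth $k$. For uniform $\pi$ we have $p=4^{-k}/|A|$.

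### 2.3 Overlap Mixing

We keep one averaging classifier for each overlap. Their predictions form a *table* $w$, with entries $w_C=w_{RR'}=w_{R'R}$. The table that approximates $Q$ is $\Pi Q$, where
$$(\Pi Q)_C=\frac1{\pi(C)}\sum_{x\in C}\pi(x)Q(x).$$
*Overlap mixing* turns a table into the overall approximation
$$(\mathcal Mw)(x)=\max_{R\ni x}\ \min_{R'\ni x}\ w_{RR'}. \tag{1}$$
In the terms of [7], it puts all weight on one matching classifier, whose choice depends on the current values. LCS Value Iteration becomes $\tilde Q_{t+1}=\mathcal M\Pi T\tilde Q_t$.

Formulas of the form (1) come from statistics. Isotonic regression is a max-min of averages over intersections of upper and lower sets [15], and estimators have been built from the same formula with other families of sets [4, 5].

We define the *error* of a rule by
$$\operatorname{err}_w(R)=\max_{R'}w_{RR'}-\min_{R'}w_{RR'},$$
where $R'$ ranges over the rules that meet $R$. This quantity compares averages, so noise in the targets will not contribute to its limit.

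### 2.4 Q-Learning with Classifier Replacement

At the start of step $t=0,1,\dots$ the system holds a population $\mathcal P_t\subseteq\mathcal R$, a table $w_t$ on the overlaps of $\mathcal P_t$, and a counter $n_C$ for each entry. Initially the counters are zero and the entries lie in $[0,H]$. The prediction $\tilde Q_t$ is given by (1) over the rules of $\mathcal P_t$, and is zero where no rule matches. A step has three parts.

1. The agent tries a pair $x_t$, observes $(r_t,s'_t)$, and forms $y_t=r_t+\gamma V_{\tilde Q_t}(s'_t)$.
2. Every entry with $x_t\in C$ is updated by $n_C\leftarrow n_C+1$, followed by $w_C\leftarrow w_C+(y_t-w_C)/n_C$.
3. Finitely many rules are deleted or inserted, one at a time. Deleting a rule removes all its entries. An inserted rule $R'$ starts with $n_{R'R'}=0$ and any $w_{R'R'}\in[0,H]$. For every rule $R$ that is already present and meets $R'$, the pair $(w_{RR'},n_{RR'})$ starts as a copy of $(w_{RR},n_{RR})$.

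All entries stay in $[0,H]$. The choice of $x_t$ and the replacements may be random and may depend on the entire past, including the value estimates. We require only that, almost surely, every $x\in X$ is tried infinitely often.

## 3 Convergence and Complexity Considerations

We first treat Value Iteration with exact averages, and then account in turn for noise, changing populations, finite samples and finite storage.

### 3.1 The Mixing Operator $\mathcal M$

**Lemma 3.1.** *Overlap mixing has the following properties.*

1. *It is increasing, and $\mathcal M\phi(w)=\phi(\mathcal Mw)$ for every non-decreasing function $\phi$, applied componentwise. In particular, it is a non-expansion.*
2. *For every rule $R$ and every $x\in R$,*
$$\min_{R'\ni x}w_{RR'}\le(\mathcal Mw)(x)\le\max_{R'\ni x}w_{RR'}.$$

*Proof.* Finite maxima and minima are increasing and commute with non-decreasing functions. With $c=\|w-w'\|$ we have $w\le w'+c$, so $\mathcal Mw\le\mathcal Mw'+c$, and the same holds with $w$ and $w'$ exchanged.

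The lower bound in part 2 follows by choosing $R$ in the outer maximum of (1). For the upper bound, let $R''$ attain that maximum. Its inner minimum is at most $w_{R''R}=w_{RR''}$. □

Part 2 rests on the fact that two rules share an entry, an observation also used in [4, Prop. 3.1]. It implies
$$|(\mathcal Mw)(x)-w_{RR}|\le\operatorname{err}_w(R)\qquad\text{for every }R\ni x.$$
In this sense the mixing is accuracy-based: a rule with a small error determines the prediction on all that it matches, whatever the other rules predict.

**Lemma 3.2.** *The operator $\Pi T\mathcal M$ has a unique fixed point $w^\circ$, with entries in $[0,H]$. LCS Value Iteration converges from every starting point to $\tilde Q^\circ=\mathcal Mw^\circ$, and*
$$\|\tilde Q^\circ-Q^*\|\le H\omega(\mathcal R).$$

*Proof.* As $\Pi$ and $\mathcal M$ are non-expansions, $\Pi T\mathcal M$ and $\mathcal M\Pi T$ are contractions with modulus $\gamma$. The first preserves the tables with entries in $[0,H]$, and $\mathcal Mw^\circ$ is the fixed point of the second.

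For $x\in R$, all entries $(\Pi Q^*)_{RR'}$ lie between $\min_RQ^*$ and $\max_RQ^*$. By Lemma 3.1 so does $(\mathcal M\Pi Q^*)(x)$, which gives $\|\mathcal M\Pi Q^*-Q^*\|\le\omega(\mathcal R)$. Since $TQ^*=Q^*$, it follows that $\|\tilde Q^\circ-Q^*\|\le\gamma\|\tilde Q^\circ-Q^*\|+\omega(\mathcal R)$. □

### 3.2 Independently Trained Classifiers

Could a better measure of accuracy make the overlaps unnecessary? To answer this, we let each classifier know the entire distribution of its targets, and allow any way of combining this knowledge. In this subsection rewards may be arbitrary bounded random variables.

**Definition 3.1** (Consistent System). Let $\mathcal E$ be a family of non-empty subsets of $X$. A *system on $\mathcal E$* is a map that takes one distribution on $\mathbb R$ for each $E\in\mathcal E$ and returns a vector in $\mathbb R^X$. Its Value Iteration obtains $\tilde Q_{t+1}$ by applying this map to the distributions of $y_{\tilde Q_t}$ given $x\in E$. The system is *consistent* at $\gamma$ if this iteration converges to $Q^*$ from every starting point, in every problem with discount factor $\gamma$ whose $Q^*$ is described by $\mathcal R$.

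The map may depend on $\gamma$, $\pi$ and $\mathcal R$, and need not be continuous. Mixing by the variances, absolute deviations, quantiles or extreme values of the targets is covered.

**Theorem 3.3.** *For a complemented language, the following are equivalent.*

1. *For every $\gamma\in(0,1)$ there is a consistent system on $\mathcal E$.*
2. *For every overlap $C$, some linear combination of the indicators $1_E$, $E\in\mathcal E$, is non-negative, is not identically zero, and vanishes outside $C$.*

*Proof.* Assume statement 2, and let $h_C$ be the combination for $C$. Define $(\Pi'Q)_C=\sum_x\pi(x)h_C(x)Q(x)\big/\sum_x\pi(x)h_C(x)$. Then $\Pi'TQ$ is a linear function of the mean targets on the sets $E$, so $\mathcal M\Pi'T$ is the Value Iteration of a system on $\mathcal E$. The convergence and the error bound in Lemma 3.2 used only that $(\Pi Q)_C$ is a fixed convex combination of the values of $Q$ on $C$. Hence this system is consistent.

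Now suppose that statement 2 fails for $C=R_1\cap R_2$. The span of the indicators is then disjoint from the compact convex set of probability vectors on $C$. Separating the two gives $Z\in\mathbb R^X$ with
$$Z>0\text{ on }C,\qquad \sum_{x\in E}\pi(x)Z(x)=0\quad\text{for all }E\in\mathcal E. \tag{2}$$
Scale $Z$ so that $\|Z\|\le0.1$. Fix $(s_0,a_0)\in C$, let $X_0=S\times\{a_0\}$, and put
$$f=0.1+1_{X_0}+1_{R_1},\qquad g=1_{X_0}-1_{R_2}.$$
Both functions are described by $\mathcal R$, with $V_f(s_0)=2.1$ and $V_g(s_0)=0$. The function
$$d=f-Z-g=0.1-Z+1_{R_1}+1_{R_2}$$
takes values in $[0,2.1)$. Let $\gamma<1$ be any discount factor with $2.1\gamma\ge\max d$.

In a first problem, the pair $x$ leads to $s_0$ with probability $d(x)/(2.1\gamma)$, and to $\perp$ otherwise. Its reward is $g(x)$ plus independent noise that is uniform on $[-5,5]$. Then $Tg=g$, so $Q^*=g$, and $Tf=g+d=f-Z$.

Given $x$ and $s'$, the target $y_f$ is the noise plus a number in $[0,3.1]$. Given $x$, it therefore has density $0.1$ on $[-1,1]$. Add $Z(x)\operatorname{sgn}(y)$ to this density on $[-1,1]$. The result is a probability distribution $\kappa_x$ with mean $f(x)$. By (2), this change does not affect the distribution of the target given $x\in E$, for any $E\in\mathcal E$.

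In a second problem, every pair $x$ leads to $\perp$ with a reward drawn from $\kappa_x$. Its optimal value function is $f$, and the system receives the same input at every iteration. A consistent system must therefore return $f$ on this input. But it receives the same input in the first problem when $\tilde Q_t=f$. So $f\ne Q^*$ is a fixed point in the first problem, and no system is consistent at $\gamma$. □

For the ternary language this gives an exact threshold.

**Corollary 3.4.** *For the language $\mathcal R_k$, consistent systems on $\mathcal E=\mathcal R_m$ exist for all $\gamma\in(0,1)$ if and only if $m\ge2k$.*

*Proof.* If $m\ge2k$, every overlap belongs to $\mathcal E$. If $m<2k$, let $C$ be an overlap that sets the first $2k$ bits to zero, and let $\chi(s,a)=(-1)^{s_1+\dots+s_{2k}}$. Every $E\in\mathcal R_m$ leaves one of these bits free, so $\sum_xh(x)\chi(x)=0$ for all $h$ in the span of the indicators. As $\chi=1$ on $C$, statement 2 fails. □

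So a population can contain every accurate rule of the language and still admit no consistent mixing.

### 3.3 Arbitrary Classifier Replacement

We return to the algorithm of Section 2.4. Call a rule a *survivor* if it is present at some time and is never deleted afterwards. The population may keep changing forever, so new and badly initialised classifiers can be present at all times. They do no harm, because the entries they share with a survivor are inherited from it.

**Theorem 3.5.** *Let $\mathcal B$ be the random set of survivors. Under any replacement process, almost surely*
$$\limsup_{t\to\infty}\|\tilde Q_t-Q^*\|\le H\omega(\mathcal B).$$
*Almost surely on the event $\omega(\mathcal B)=0$, we have $\tilde Q_t\to Q^*$ and $\operatorname{err}_{w_t}(R)\to\operatorname{osc}_RQ^*$ for every survivor $R$.*

*Proof.* Let $e_t=\|\tilde Q_t-Q^*\|\le H$ and $e=\limsup e_t$. With $\xi_t=r_t+\gamma V^*(s'_t)-Q^*(x_t)$ we have
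$$|y_t-Q^*(x_t)-\xi_t|\le\gamma e_t. \tag{3}$$
For a non-empty $D\subseteq X$, let $\nu_D(t)$ count the steps $i<t$ with $x_i\in D$, and let $\Sigma_D(t)$ be the sum of $\xi_i$ over these steps. The values of $\xi_i$ at successive visits to a fixed $x$ are independent and identically distributed, with mean zero. By the strong law of large numbers, almost surely $\Sigma_D(t)=o(\nu_D(t))$ for all $D$. We fix such an outcome, and may assume that $\mathcal B$ covers $X$.

Let $\zeta>0$. There is a finite $B$ with $|\Sigma_D(t)|\le\zeta\nu_D(t)+B$ for all $D$ and $t$. Choose $t_0$ such that, from $t_0$ on, all survivors are continuously present and $e_t\le e+\zeta$.

Consider an entry $C=\{R,R'\}$ with $R\in\mathcal B$ at a time $t\ge t_0$. If it has existed continuously since $t_0$, put $t_1=t_0$. Otherwise it was created as a copy of the entry $\{R,R\}$ just before some step $t_1\in(t_0,t]$. In both cases its value is
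$$\frac{n_0w_0+\sum_{i\in J}y_i}{n_0+|J|},\qquad J=\{i\in[t_0,t_1):x_i\in R\}\cup\{i\in[t_1,t):x_i\in C\},$$
where $w_0\in[0,H]$ and $n_0\le t_0$ are the value and the counter of some entry at time $t_0$. This value differs from the mean of $y_i$ over $J$ by at most $Ht_0/|J|$. Furthermore,
$$\sum_{i\in J}\xi_i=\Sigma_R(t_1)-\Sigma_R(t_0)+\Sigma_C(t)-\Sigma_C(t_1).$$
Since $C\subseteq R$, each of the four corresponding visit counts is at most $t_0+|J|$. Therefore
$$\Big|\sum_{i\in J}\xi_i\Big|\le4\zeta(t_0+|J|)+4B,\qquad |J|\ge\nu_C(t)-t_0 .$$
The last bound tends to infinity and does not depend on $t_1$.

For $i\in J$, the value $Q^*(x_i)$ lies in $I_R=[\min_RQ^*,\max_RQ^*]$. By (3), for all large $t$, every entry that involves a survivor $R$ is thus within $\gamma(e+\zeta)+5\zeta$ of $I_R$. By Lemma 3.1, the same holds for $\tilde Q_t(x)$ at every $x\in R$. Choosing the best survivor at each $x$ and letting $\zeta\to0$ gives $e\le\omega(\mathcal B)+\gamma e$, which is the first claim.

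If $\omega(\mathcal B)=0$, then $e=0$, and the entries of each survivor $R$ approach $I_R$ uniformly. Every $x\in R$ also lies in a survivor $R'$ with $I_{R'}=\{Q^*(x)\}$, so the entry $\{R,R'\}$ converges to $Q^*(x)$. Applying this to a maximiser and a minimiser of $Q^*$ on $R$ proves the claim about the error. □

For a constant population there is a unique limit even if no rule is accurate.

**Theorem 3.6.** *Suppose that the population is $\mathcal R$, no replacement takes place, and the empirical distribution of the $x_t$ converges almost surely to $\pi$. Then $w_t\to w^\circ$ almost surely.*

*Proof.* Once $C$ has been visited, its entry is the mean of $y_i$ over the visits to $C$. Each $y_i$ is within $\gamma\|w_i-w^\circ\|$ of $r_i+\gamma V_{\tilde Q^\circ}(s'_i)$. By the strong law at each $x\in C$, the mean of the latter converges to $(\Pi T\tilde Q^\circ)_C=w^\circ_C$. So the finite number $\limsup\|w_t-w^\circ\|$ is at most $\gamma$ times itself. □

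### 3.4 The Number of Samples

Given $N$ samples, let $(\hat Fw)_C$ be the mean of the targets $y_{\mathcal Mw}$ over the samples with $x\in C$, or zero if there are none. By Lemma 3.1, $\hat F$ is an increasing contraction with modulus $\gamma$. Let $\hat w$ be its fixed point. Starting from zero, $\lceil H\ln(H/\epsilon)\rceil$ iterations compute $\hat w$ to within $\epsilon$, and each takes $O(NK^2)$ arithmetic and matching operations.

For look-up tables, the optimal dependence on the horizon is $H^3$ [2, 12]. We obtain the same dependence by trapping $\hat w$ between two non-linear distortions of $w^\circ$, using that $\mathcal M$ commutes with them.

**Lemma 3.7.** *For $0<\epsilon\le H$,*
$$\Pr\big(\|\hat w-w^\circ\|>\epsilon\big)\le2K^2\exp\Big(-\frac{Np\epsilon^2}{17H^3}\Big).$$

*Proof.* Divide all rewards and values by $H$, so that $r\in[0,\beta]$, the entries of $w^\circ$ lie in $[0,1]$, and the required accuracy is $\eta=\epsilon/H\le1$. Let $h(u)=1-u^2/2$. For $\sigma=\pm1$, the function $\phi_\sigma(u)=u+\sigma\eta h(u)$ is non-decreasing on $[0,1]$. Put $w^\sigma=\phi_\sigma(w^\circ)$. Suppose that
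$$\sigma(\hat Fw^\sigma-w^\sigma)_C\le0 \tag{4}$$
for both signs and all $C$. Iterating the increasing map $\hat F$ then gives $w^{-1}\le\hat w\le w^{+1}$, and so $\|\hat w-w^\circ\|\le\eta$.

Fix $C$ and $\sigma$, and let $u=w^\circ_C$. For one sample write
$$v=V_{\mathcal Mw^\circ}(s'),\qquad y=r+\gamma v,\qquad z=y-u.$$
Then $|z|\le1$, and $\mathbb E[z\mid x\in C]=0$ because $w^\circ$ is a fixed point. By Lemma 3.1, $V_{\mathcal Mw^\sigma}(s')$ equals $\phi_\sigma(v)$ if $s'\ne\perp$, and it equals $v=0$ otherwise. As $h\ge0$ on $[0,1]$, in both cases
$$\sigma\big(y_{\mathcal Mw^\sigma}-w^\sigma_C\big)\le\sigma z+\eta\big(\gamma h(v)-h(u)\big).$$
The number $y=\beta(r/\beta)+\gamma v$ is a convex combination, so $y^2\le\beta+\gamma v^2$. Hence
$$\gamma h(v)-h(u)=-\beta+\frac{u^2-\gamma v^2}2\le\frac{-\beta+u^2-y^2}2=-\frac\beta2-uz-\frac{z^2}2,$$
and therefore
$$\sigma\big(y_{\mathcal Mw^\sigma}-w^\sigma_C\big)\le D:=(\sigma-\eta u)z-\frac{\eta z^2}2-\frac{\eta\beta}2 .$$

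Let $\lambda=\eta/8$, $b=\lambda(\sigma-\eta u)z$ and $\theta=\eta^2\beta/16$. Then $|b|\le1/4$ and $b^2\le\lambda\eta z^2/2$. Using $e^{b-b^2}\le1+b$, which holds for $b\ge-1/2$, we get
$$\mathbb E[e^{\lambda D}\mid x\in C]\le e^{-\theta}\,\mathbb E[1+b\mid x\in C]=e^{-\theta}.$$
Since $1-e^{-\theta}\ge\theta/(1+\theta)\ge16\theta/17$, it follows that
$$\mathbb E\,e^{\lambda D1_C(x)}\le1-\pi(C)(1-e^{-\theta})\le e^{-p\eta^2\beta/17}.$$
By Markov's inequality, the sum of $D1_C(x)$ over the $N$ samples is non-negative with probability at most $e^{-Np\eta^2\beta/17}$. If the sum is negative, then $C$ has been sampled and (4) holds. A union bound over the two signs and at most $K^2$ overlaps completes the proof. □

In the other direction, two problems can have different optimal values on whole rules while differing only on a single overlap. The construction is given in Appendix A.

**Lemma 3.8.** *Let $\mathcal R$ be complemented, $\gamma\ge4/5$ and $0<\epsilon\le H/10$. There are two problems whose optimal value functions are described by $\mathcal R$ and are more than $2\epsilon$ apart, and whose distributions of one sample have Kullback–Leibler divergence at most $250p\epsilon^2/H^3$.*

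Together, the two lemmas give our main result.

**Theorem 3.9.** *Let $\mathcal R$ be any language, $\pi$ any sampling distribution, and $0<\delta<1/4$.*

1. *If $0<\epsilon\le H$ and*
$$N\ge\frac{17}{p(1-\gamma)^3\epsilon^2}\ln\frac{2K^2}\delta,$$
*then in every problem $\|\mathcal M\hat w-Q^*\|\le H\omega(\mathcal R)+\epsilon$ with probability at least $1-\delta$.*

2. *Let $\mathcal R$ be complemented, $\gamma\ge4/5$ and $0<\epsilon\le H/10$. Suppose that an algorithm uses $N$ samples and, whenever $\omega(\mathcal R)=0$, returns an estimate within $\epsilon$ of $Q^*$ with probability at least $1-\delta$. Then*
$$N\ge\frac1{250\,p(1-\gamma)^3\epsilon^2}\ln\frac1{4\delta}.$$

*Proof.* Part 1 combines Lemmas 3.2 and 3.7. An algorithm as in part 2 distinguishes the two problems of Lemma 3.8 with both error probabilities at most $\delta$. By the Bretagnolle–Huber inequality (see [18, Ch. 2]), the two error probabilities of any test between distributions $P$ and $P'$ sum to at least $\frac12e^{-\mathrm{KL}(P\|P')}$. Hence $2\delta\ge\frac12\exp(-250Np\epsilon^2/H^3)$. □

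For $\mathcal R_k$ with uniform sampling and fixed $\delta$, the number of samples is of order $|A|4^kH^3/\epsilon^2$, up to a factor $O(k\log L+\log|A|)$. In particular, any problem whose optimal values are decision trees of depth $k$ can be solved from such samples in time $L^{O(k)}\operatorname{poly}(|A|,H,1/\epsilon)$. Neither the transitions, nor the rewards, nor the intermediate value functions need to have a short description.

The cost of the overlaps can be entirely due to the multi-step nature of the problem. Take one action and an $m\times m$ grid of uniformly sampled states, with the rows and columns as rules. A described function then depends only on the row or only on the column. In a single-step problem it equals its row mean plus its column mean minus its overall mean, so $O(m\log m)$ samples suffice for fixed accuracy. The same number suffices at $\gamma=4/5$ if we are told which of the two cases holds. Without this information, Theorem 3.9 shows that order $m^2$ samples are necessary.

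### 3.5 Bounded Populations

Theorem 3.5 assumes that accurate rules survive, and the algorithm of Theorem 3.9 stores the whole language. We now give a replacement scheme that needs neither.

We are given $p$, an accuracy $\epsilon\in(0,H]$, and numbers $K^*\le K$ and $\omega\ge0$ with the following property. Some unknown set $\mathcal B^*$ of at most $K^*$ rules covers $X$ and has $\operatorname{osc}_RQ^*\le\omega$ for all its members. Put
$$\zeta=\frac\epsilon{5H},\qquad u=H(\omega+\zeta),\qquad \tau=\Big\lceil2H\ln\frac1\zeta\Big\rceil,\qquad M=\Big\lceil2K^*\ln\frac1\zeta\Big\rceil+\Big\lceil\frac{5K^*H}p\Big\rceil .$$

A *generation* $G$ is a list of classifiers $(R,b)$, each consisting of a rule and a bid $b\in[0,H]$. Its prediction $Q_G(x)$ is the highest bid that matches $x$, or zero if there is none. We write
$$V_G=V_{Q_G},\qquad w^G=\Pi TQ_G,\qquad\Phi(G)=\mathbb E\,V_G(s'),$$
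where $s'$ is the successor in a sample. The table $w^G$ is never stored. For a given rule $R$, we estimate the entries $w^G_{RR'}$ one at a time from fresh samples, each to within $\zeta$. We retain only the smallest estimate $b^-$ and the largest estimate $b^+$, and call this *evaluating $R$ against $G$*.

The scheme starts with an empty generation $G_0$ and has two stages.

1. **Selection.** For $t=1,\dots,\tau$, build $G_t$ from the empty list in $M$ rounds. In each round, evaluate every rule $R$ against $G_{t-1}$, and estimate to within $p\zeta/(2K^*)$ the value that $\Phi$ would have after appending $(R,b^-)$. Append the classifier with the largest estimate. Once $G_t$ is complete, delete $G_{t-1}$.
2. **Condensation.** Start an empty output list, and repeat the following until it covers $X$. Evaluate every rule against $G_\tau$. Among the rules with $b^+-b^-\le5u$, take one that matches the most uncovered pairs, and output it with the prediction $b^-+4u$.

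Condensation gives up if no rule qualifies, or if the output would exceed $1+K^*\ln|X|$ classifiers.

The difficulty in the first stage is that $TQ_{G_t}$ need not be close to any function with a short description, so $M$ classifiers may represent it poorly. Appendix B shows that what is lost never exceeds half of what the contraction gains, up to the approximation error.

**Lemma 3.10.** *If all estimates are within their tolerances, then every overlap $C$ satisfies*
$$-4u+\omega+\zeta\le w^{G_\tau}_C-(\Pi Q^*)_C\le u-\omega-\zeta .$$

**Theorem 3.11.** *With probability at least $1-\delta$, the scheme returns at most $1+K^*\ln|X|$ classifiers that cover $X$, each of which predicts $Q^*$ to within $5H\omega+\epsilon$ at every pair it matches. Apart from its output, it stores at most $2M+O(1)$ classifiers and no past transitions. The number of samples is polynomial in $K$, $1/p$, $H$, $1/\epsilon$, $\log(1/\delta)$ and $\log|X|$.*

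*Proof.* The scheme makes $O(K^2(\tau M+K^*\ln|X|))$ estimates. Each is a mean of fresh observations in $[0,H]$, conditioned on an event of probability at least $p$. By the Chernoff and Hoeffding inequalities and a union bound, polynomially many samples keep all of them within their tolerances with probability at least $1-\delta$. Assume that this happens.

Let $R$ be any rule, let $x\in R$, and choose $R'\in\mathcal B^*$ containing $x$. Then $|(\Pi Q^*)_{RR'}-Q^*(x)|\le\omega$. By Lemma 3.10, the estimate of $w^{G_\tau}_{RR'}$ lies in
$$[\,Q^*(x)-4u,\ Q^*(x)+u\,]. \tag{5}$$
Hence $b^--u\le Q^*(x)\le b^++4u$. If $R$ qualifies, then $Q^*(x)\in[b^--u,b^-+9u]$, so its prediction is within $5u=5H\omega+\epsilon$ of $Q^*(x)$.

If $R$ itself belongs to $\mathcal B^*$, then (5) holds for every $R'$ that meets $R$, so $R$ qualifies. Each round of condensation therefore covers at least a fraction $1/K^*$ of the uncovered pairs, and $\lfloor K^*\ln|X|\rfloor+1$ rounds suffice. At any time the scheme stores two generations, the best candidate so far, and a constant number of running quantities. □

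The bound $M$ involves neither $K$ nor $|X|$. For decision trees of depth $k$ under uniform sampling, it is independent of the number of input bits. Selection runs in time polynomial in the parameters of the theorem. Counting the uncovered pairs in condensation costs a further factor $|X|$ in time, though no samples. This cost can be avoided if predictions are needed only on demand, as one pass through the language finds a qualifying rule for any given $x$.

Kovacs [9] observed that XCS evolves complete, accurate and minimal populations for single-step Boolean problems. Theorem 3.11 shows that this aim can be met in stochastic multi-step problems, up to a logarithmic factor in size.

## 4 Conclusion

We have shown that reinforcement learning with overlapping rules is governed by their pairwise overlaps. Averages over overlaps support a mixing that follows the most accurate rule, for which Q-Learning converges at every discount factor and tolerates arbitrary replacement around a surviving accurate cover. In a complemented language, no system of independently trained classifiers can do without this information. Nor can any algorithm improve on the resulting number of samples by more than a factor $O(\log K)$.

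These results concern a modified classifier system. They do not establish convergence of XCS, and they neither use nor decide the conjecture of [7] on inverse-error mixing. The sample bounds concern uniform accuracy of the values under a fixed sampling distribution, and an agent that directs its own exploration may need fewer samples. Finally, our rule discovery passes through the entire language. Theorem 3.5 already applies if this search is replaced by a genetic algorithm, so what remains for such an algorithm is to show that it finds and keeps an accurate cover.

## A Two Problems that Differ on One Overlap

Here we prove Lemma 3.8. On the overlap we use a rewarded loop with a slightly uncertain stopping probability, as in the lower bound for look-up tables [2]. The remaining transitions spread its effect over both rules without revealing it.

Let $C=R_1\cap R_2$ have $\pi(C)=p$. Fix $x_0=(s_0,a_0)\in C$, and let $X_0=S\times\{a_0\}$ and $\eta=5\epsilon/4\le H/8$. The functions
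$$Q_1=\frac H2\,1_{X_0}+\eta1_{R_1},\qquad Q_2=\frac H2\,1_{X_0}-\eta1_{R_2}$$
are described by $\mathcal R$ and satisfy $V_{Q_i}(s)=Q_i(s,a_0)$. Their values at $x_0$ are $v_1=H/2+\eta$ and $v_2=H/2-\eta$, which differ by more than $2\epsilon$. Put $q_i=(1/v_i-\beta)/\gamma$, and define problem $i$ as follows.

| Pair $x=(s,a)$ | Reward | Successor |
|---|---|---|
| outside $X_0$ | $0$ | $\perp$ |
| in $X_0\setminus(R_1\cup R_2)$ | $1/2$ | $s$ |
| in $R_1\setminus R_2$ | $1/2+\beta\eta$ | $s_0$ with probability $\beta/\gamma$, otherwise $s$ |
| in $R_2\setminus R_1$ | $1/2-\beta\eta$ | $s_0$ with probability $\beta/\gamma$, otherwise $s$ |
| in $C$ | $1$ | $\perp$ with probability $q_i$, otherwise $s_0$ |

All rewards lie in $[0,1]$, and $\beta/\gamma\le1/4$. From $v_2\in[3H/8,H/2]$ and $v_2<v_1<H$ we get
$$0<q_1<q_2,\qquad\beta/\gamma\le q_2\le5/12,$$
so both problems are well defined.

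We check that $TQ_i=Q_i$ in problem $i$. This is immediate in the first two rows. In the third and fourth rows, the reward equals $\beta(2Q_i(x)-v_i)$ for both values of $i$. The discounted expected value of the successor is $(1-2\beta)Q_i(x)+\beta v_i$, and the two add up to $Q_i(x)$. In the last row, $1+\gamma(1-q_i)v_i=v_i$. Hence $Q_i$ is the optimal value function of problem $i$.

The problems differ only in the last row. As $v_1v_2\ge15H^2/64$,
$$q_2-q_1=\frac{2\eta}{\gamma v_1v_2}\le\frac{32\,\epsilon\beta^2}{3\gamma}.$$
The Kullback–Leibler divergence is bounded by the $\chi^2$ divergence. For one sample it is therefore at most
$$p\,\frac{(q_2-q_1)^2}{q_2(1-q_2)}\le p\cdot\frac{1024\,\epsilon^2\beta^4}{9\gamma^2}\cdot\frac{12\gamma}{7\beta}\le250\,p\epsilon^2\beta^3 .$$
This proves the lemma. □

## B Progress of the Generations

Here we prove Lemma 3.10. The analysis of a single round is the standard one for greedy maximisation of a submodular function [14]. Note that $\beta u=\omega+\zeta$, and define
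$$\ell_t=3u+H(1-\beta/2)^t,\qquad\theta_t=p\beta(\ell_t+u)/2 .$$
All expectations below refer to the successor $s'$ in a sample. We show by induction that
$$Q_{G_t}\le Q^*+u,\qquad\mathbb E\,(V^*-\ell_t-V_{G_t})_+\le\theta_t. \tag{6}$$
This holds for $t=0$, because $Q_{G_0}=0$ and $\ell_0\ge H$.

Assume (6) for some $t$. For every overlap,
$$w^{G_t}_C-(\Pi Q^*)_C=\gamma\,\mathbb E[V_{G_t}-V^*\mid x\in C].$$
This is at most $\gamma u$. Conditioning on $C$ multiplies the expectation of a non-negative variable by at most $1/p$, so it is also at least $-\gamma(\ell_t+\theta_t/p)$. Since
$$\gamma(\ell_t+\theta_t/p)\le(1-\beta/2)\ell_t+\beta u/2=\ell_{t+1}-\beta u,$$
we obtain
$$-\ell_{t+1}+\omega+\zeta\le w^{G_t}_C-(\Pi Q^*)_C\le u-\omega-\zeta. \tag{7}$$

Write $\ell=\ell_{t+1}$ and $\theta=\theta_{t+1}$, and consider the evaluation of a rule $R$ against $G_t$. For $x\in R$, apply (7) to the overlap of $R$ with a rule of $\mathcal B^*$ that contains $x$. This gives $b^-\le Q^*(x)+u$, which proves the first part of (6) for $t+1$. If $R\in\mathcal B^*$, then applying (7) to all overlaps of $R$ gives
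$$b^-\ge Q^*(x)-\ell\qquad\text{for all }x\in R. \tag{8}$$

Let $G^m$ be the new generation after $m$ rounds, and put
$$g_m=\mathbb E\,(V^*-\ell-V_{G^m})_+,\qquad d_m=\mathbb E\,(V^*+u-V_{G^m}).$$
The sequence $g_m$ is non-increasing, and $0\le d_m\le\ell+u+g_m$.

For each state $s$, some rule of $\mathcal B^*$ matches $s$ with an optimal action. By (8), appending this rule would bring the value of $s$ to at least $V^*(s)-\ell$. The gains in $\Phi$ that the rules of $\mathcal B^*$ offer in round $m+1$ therefore sum to at least $g_m$, and one of them is at least $g_m/K^*$. Allowing for the errors in estimating $\Phi$,
$$d_m-d_{m+1}\ge\frac{g_m-p\zeta}{K^*}.$$

Suppose that $g_M>\theta$. As $\ell\ge3u$, we have $\theta\ge2p\beta u\ge2p\zeta$, and so
$$d_m-d_{m+1}\ge\frac{g_m}{2K^*}\qquad\text{for all }m<M. \tag{9}$$
Combining (9) with $g_m\ge d_m-\ell-u$ gives
$$d_{m+1}-\ell-u\le\Big(1-\frac1{2K^*}\Big)(d_m-\ell-u).$$
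Initially $d_0-\ell-u\le H$. After $m=\lceil2K^*\ln(1/\zeta)\rceil$ rounds we therefore have
$$d_m\le\ell+u+H\zeta\le\tfrac54(\ell+u).$$
By (9), each of the remaining $\lceil5K^*H/p\rceil$ rounds lowers $d_m$ by more than $\theta/(2K^*)=p(\ell+u)/(4K^*H)$. This makes $d_M$ negative, which is impossible. Hence $g_M\le\theta$, and the induction is complete.

Finally, $\ell_{\tau+1}\le3u+H\zeta\le4u$, so (7) with $t=\tau$ is the statement of the lemma. □
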